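# A Simpler Proof of Exponential Decay in the Fourier Spectrum of Decision Trees: Non-Boolean Features and Arbitrary Single-Feature Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier methods for compressing decision trees rely on the small energy of the high order coefficients. Park and Kargupta established this property for non-Boolean features by reducing it to a theorem on Boolean circuits. This paper gives a direct proof, consisting of one identity and Bessel's inequality. Consider a finite product domain with the uniform distribution, and a tree with labels 0 and 1 whose nodes each test one feature. If $s$ leaves are labeled 1, the energy at orders $k$ and above is at most $s2^{-k}$, whatever the cardinalities, the splits and the depth. For cardinalities that are powers of two, a second use of Bessel's inequality recovers the reduction itself: every tail bound for the binary encoding holds, with no loss, for the original function. An appendix extends the reduction to other cardinalities, up to a factor that tends to one for suitable long codes.

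## 1 Introduction

Classifiers mined from data streams are often large ensembles of decision trees over categorical features. One way to keep such a model small is to add the Fourier spectra of its trees and retain only the low order coefficients. The mean squared error of this step equals the discarded energy, so we need to know how fast the energy falls as the order grows.

Park and Kargupta [10] developed this approach. Their main theoretical result, Lemma 6 of [10], is the *exponential decay property*: the coefficients $\eta_{\mathbf j}$ of a non-Boolean decision tree satisfy

$$\sum_{o(\mathbf j)\ge k}|\eta_{\mathbf j}|^2\le \wp(k). \tag{1}$$

Here $o(\mathbf j)$ is the order of $\mathbf j$, and $\wp$ is the corresponding Boolean bound, which they take from Linial, Mansour and Nisan [8]. They write out the proof for cardinalities that are powers of two and remark that it extends to the others.

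The result says two things: the energy of a tree decays, and a bound for its binary encoding remains valid for the tree. This paper proves each in a few lines. For the decay, we write down a function of two inputs whose spectrum contains $2^{o(\mathbf j)}$ copies of each $\eta_{\mathbf j}$. For labels 0 and 1, its total energy is the number of leaves labeled 1. This argument covers all cardinalities and uses no circuits, encoding, approximation or induction. For the comparison with the binary encoding, when the cardinalities are powers of two, we join parts of the two Fourier bases into one orthonormal family. Neither argument uses a result of [8] or [10].

Section 2 describes the earlier proofs, and Section 3 fixes notation. Section 4 contains the proof. Section 5 compares it with the shortest earlier argument and records some consequences, and Section 6 concludes.

## 2 Spectral Decay: Prior Related Work

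Earlier proofs either reduce to a Boolean theorem or approximate the tree by a shallow one. This section considers the two approaches in turn.

### 2.1 Reduction to Boolean Circuits

Linial, Mansour and Nisan [8] used Håstad's switching lemma to bound the spectrum of an AND/OR circuit of size $M$ and depth $d$. For $k\ge1$, the energy at orders $k$ and above is at most

$$\wp_{M,d}(k)=2M\,2^{-(k-1)^{1/d}/20}. \tag{2}$$

Park and Kargupta [10] carry this bound to non-Boolean trees. They encode features and schemata in binary and match partial Fourier sums through schema averages. They then isolate each set of features by inclusion–exclusion and apply Parseval's identity to each piece.

Circuits under other product distributions were studied by Furst, Jackson and Smith [5] and by Blais, O'Donnell and Wimmer [1]. Recently, Feng et al. [4, Theorem 4.2] extended Boolean low-degree approximation to finite product domains, and Chukhin [2, Lemma 3.3] gave a short reduction for biased bits. These works concern general constant-depth circuits and build on the Boolean theory of such circuits.

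### 2.2 Direct Arguments for Trees

The simplest earlier proof of decay that we know is the textbook truncation argument [9, Section 3.2]. It cuts a Boolean tree with $L$ leaves at depth $k-1$ and obtains the bound $L2^{-k}$. It also works for non-Boolean trees that have a separate branch for every value of the tested feature. We return to it in Section 5.1.

Two related inequalities hold for Boolean trees with $L$ leaves and labels $\pm1$. Kushilevitz and Mansour [7] showed that the absolute values of the coefficients sum to at most $L$. A bound of Jukna et al. [6] implies $2^{o(\mathbf j)}|\eta_{\mathbf j}|\le L$ for each single $\mathbf j$.

We have not found Lemma 1 below, or its proof, in the literature, although taking two independent samples from one cell of a partition is a familiar device. The statement of Lemma 2 is what the appendix of [10] establishes. Our proof of it rests on a standard fact about the Efron–Stein decomposition [3], [9, Section 8.3]: terms of order at least $k$ are orthogonal to every function of fewer than $k$ features.

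## 3 Decision Trees and Their Spectra

### 3.1 The Fourier Basis

Let $\Lambda=\prod_{m=1}^{\ell}\{0,\dots,\lambda_m-1\}$. Expectations are uniform averages, and $\mathbb E_B$ is the average over a subset $B$. For $\mathbf j\in\Lambda$ and $f:\Lambda\to\mathbb R$, put

$$\psi_{\mathbf j}(\mathbf x)=\prod_{m=1}^{\ell}e^{2\pi i\,j_mx_m/\lambda_m},\qquad \eta_{\mathbf j}=\mathbb E[f\psi_{\mathbf j}],\qquad W_k(f)=\sum_{o(\mathbf j)\ge k}|\eta_{\mathbf j}|^2 .$$

The *order* $o(\mathbf j)$ counts the non-zero entries of $\mathbf j$. The functions $\psi_{\mathbf j}$ form an orthonormal basis, and $\psi_{\mathbf j}$ depends only on the features $x_m$ with $j_m\ne0$.

Our only tool is Bessel's inequality. For every function $g$ and every orthonormal family $\{\varphi_t\}$,

$$\sum_t\big|\mathbb E[g\varphi_t]\big|^2\le\mathbb E|g|^2,$$

with equality when the family is a basis.

### 3.2 Leaves as Boxes

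Each internal node of a decision tree examines one feature and divides its values among the children. We allow any such division, and a feature may be tested repeatedly along a path. This includes the trees of [10], which have one child for each value.

The inputs that reach a leaf form a *box* $B=A_1\times\dots\times A_\ell$. We ignore leaves that no input reaches and identify the others with their boxes, which partition $\Lambda$. Leaf $B$ has a real label $c_B$ and probability $p_B=|B|/|\Lambda|$. The tree computes the function $f$ that equals $c_B$ on $B$.

The features of a uniformly random point of a box are independent. The next section needs nothing else about the shape of the leaves.

## 4 The Exponential Decay Property

### 4.1 Two Inputs in One Leaf

**Lemma 1** *For every decision tree on $\Lambda$,*

$$\sum_{\mathbf j}2^{o(\mathbf j)}|\eta_{\mathbf j}|^2\le\sum_B c_B^2 .$$

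**Proof:** On $\Lambda\times\Lambda$, let $H(\mathbf x,\mathbf y)=c_B/p_B$ if $\mathbf x$ and $\mathbf y$ reach the same leaf $B$, and let $H(\mathbf x,\mathbf y)=0$ otherwise. Since $B\times B$ has probability $p_B^2$, we have $\mathbb E H^2=\sum_Bc_B^2$.

Suppose that $\mathbf a,\mathbf b\in\Lambda$ have no non-zero position in common. Then $\psi_{\mathbf a}$ and $\psi_{\mathbf b}$ are independent on every box, and their product is $\psi_{\mathbf a+\mathbf b}$. Hence

$$\mathbb E\big[H(\mathbf x,\mathbf y)\psi_{\mathbf a}(\mathbf x)\psi_{\mathbf b}(\mathbf y)\big]
=\sum_Bc_Bp_B\,\mathbb E_B[\psi_{\mathbf a}]\,\mathbb E_B[\psi_{\mathbf b}]
=\sum_Bc_Bp_B\,\mathbb E_B[\psi_{\mathbf a+\mathbf b}]
=\eta_{\mathbf a+\mathbf b}. \tag{3}$$

Each $\mathbf j$ equals $\mathbf a+\mathbf b$ for exactly $2^{o(\mathbf j)}$ such ordered pairs, since each non-zero entry goes either to $\mathbf a$ or to $\mathbf b$. The claim is therefore Bessel's inequality for $H$ and the orthonormal functions $\psi_{\mathbf a}(\mathbf x)\psi_{\mathbf b}(\mathbf y)$. ■

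### 4.2 Comparison with the Binary Encoding

In this subsection, let $\lambda_m=2^{q_m}$ and $Q=\sum_m q_m$. Writing each feature in binary gives a bijection $\kappa:\Lambda\to\{0,1\}^Q$. The *binary encoding* of $f$ is $F=f\circ\kappa^{-1}$. Its Boolean Fourier coefficients are $w_{\mathbf u}=\mathbb E[f\chi_{\mathbf u}]$, where the functions $\chi_{\mathbf u}(\mathbf x)=(-1)^{\mathbf u\cdot\kappa(\mathbf x)}$, for $\mathbf u\in\{0,1\}^Q$, form a second orthonormal basis on $\Lambda$. Thus $W_k(F)=\sum_{o(\mathbf u)\ge k}w_{\mathbf u}^2$.

**Lemma 2** *If all cardinalities are powers of two, then $W_k(f)\le W_k(F)$ for every $f:\Lambda\to\mathbb R$ and every $k\ge0$.*

**Proof:** If $o(\mathbf u)<k\le o(\mathbf j)$, there is a feature $x_m$ with $j_m\ne0$ on which $\chi_{\mathbf u}$ does not depend. Averaging over $x_m$ gives $\mathbb E[\psi_{\mathbf j}\chi_{\mathbf u}]=0$. So the $\psi_{\mathbf j}$ of order at least $k$ and the $\chi_{\mathbf u}$ of order below $k$ together form an orthonormal family. By Bessel's inequality,

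$$W_k(f)+\sum_{o(\mathbf u)<k}w_{\mathbf u}^2\le\mathbb Ef^2=\sum_{\mathbf u}w_{\mathbf u}^2 .$$

Subtracting the sum on the left proves the claim. ■

### 4.3 The Main Result

**Theorem 1 (Exponential decay)** *Let $f$ be computed by a decision tree on $\Lambda$ with real labels $c_B$, and let $k\ge0$ be an integer.*

1. *For arbitrary cardinalities, $W_k(f)\le2^{-k}\sum_Bc_B^2$. In particular, if the labels are 0 and 1, and $s$ leaves are labeled 1, then for all $k\ge1$, $M\ge s$ and $d\ge1$,*
$$W_k(f)\le s\,2^{-k}\le\wp_{M,d}(k).$$
2. *If the cardinalities are powers of two and $\wp$ is any bound for which the binary encoding satisfies $W_k(F)\le\wp(k)$, then $W_k(f)\le\wp(k)$.*

**Proof:** In Lemma 1, every term of $W_k(f)$ has weight at least $2^k$. This gives part 1, where the comparison with (2) follows from $(k-1)^{1/d}/20\le k$. Part 2 is Lemma 2. ■

The circuit associated with a tree is an OR of one AND gate for each leaf labeled 1, so its size is at least $s$. Part 1 therefore proves (1) for that circuit, unconditionally and for all cardinalities. It also improves the exponent from $(k-1)^{1/d}/20$ to $k$.

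Part 2 gives (1) for every other valid Boolean bound $\wp$, in the setting where [10] defines the encoding. For instance, $F$ may happen to have a circuit much smaller than the tree. The Boolean bound is then an input, just as it is in [10]. We do not reprove (2) for general circuits.

## 5 Comparison and Consequences

### 5.1 Comparison with Truncation

The truncation proof has three steps. It shows that a tree of depth below $k$ has no coefficients of order $k$ or more. It then constructs a shallow tree and bounds its error by a union bound over the long paths. Finally, it converts that error into a tail bound by Parseval's identity. Lemma 1 keeps only the appeal to orthogonality. The degree lemma, the approximating tree and the error estimate are all replaced by identity (3), and depth is never mentioned.

The proof also gives more. Truncation bounds $2^kW_k(f)$ for each $k$ separately, whereas Lemma 1 bounds the weighted energy of all orders together by the same constant.

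Moreover, truncation needs long paths to be unlikely, and this fails once a branch can carry several values. For example, let $\lambda_m=\ell\ge2$ for every $m$. Consider the tree that reads $x_1,x_2,\dots$ in turn, outputs 0 at the first zero, and outputs 1 if there is none. Its leaf labeled 1 has depth $\ell$ and probability $(1-1/\ell)^\ell\ge1/4$. The union bound over long paths therefore shows no decay for $k\le\ell$, while Theorem 1 gives $W_k(f)\le2^{-k}$.

The constants in Lemma 1 cannot be improved. The parity of $k$ bits, with labels $\pm1$, has $2^k$ leaves and a single non-zero coefficient, of order $k$ and magnitude one. Both sides of the lemma equal $2^k$.

### 5.2 Ensembles and Multiple Classes

Let $f=\sum_ta_tf_t$, where $f_t$ is a tree with labels 0 and 1 that has $s_t$ leaves labeled 1. The triangle inequality for $\sqrt{W_k}$ gives

$$W_k(f)\le2^{-k}\Big(\sum_t|a_t|\sqrt{s_t}\Big)^2 .$$

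For a weighted average this is at most $2^{-k}\max_ts_t$, however many trees are combined.

A multi-class tree with $L$ leaves is represented in [10] by the indicator functions $f^{(r)}$ of its classes. Each leaf belongs to one class, so Theorem 1 gives $\sum_rW_k(f^{(r)})\le L2^{-k}$.

### 5.3 Independent Non-Uniform or Continuous Features

Suppose that the features are independent with arbitrary distributions, and that the tree is finite with measurable splits. For each feature, choose a finite or countable orthonormal system $\varphi_{m,0}=1,\varphi_{m,1},\dots$, and put $\psi_{\mathbf j}(\mathbf x)=\prod_m\varphi_{m,j_m}(x_m)$.

Let $p_B$ be the probability of $B$, discard the leaves with $p_B=0$, and read $\mathbb E_B$ as a conditional expectation. Conditioning on a box preserves independence, so the proof of Lemma 1 applies unchanged. Part 1 of Theorem 1 thus holds for trees on independent continuous features, even with different thresholds in different branches.

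## 6 Conclusions

The exponential decay property follows from the fact that the leaves of a tree are disjoint boxes. Disjointness determines the energy of $H$, and independence within a box makes each coefficient of order $r$ appear at least $2^r$ times in the spectrum of $H$. The comparison with the binary encoding is a separate fact, which also follows from Bessel's inequality. Both arguments need a product distribution on the domain, and we make no claim for dependent features.

## References

[1] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80:273–294, 2010.

[2] N. Chukhin. Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors. arXiv:2611.06231, 2026.

[3] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[4] W. Feng, X. Yang, Y. Yu, and Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

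[5] M. Furst, J. Jackson, and S. Smith. Improved learning of $AC^0$ functions. In *Proceedings of the Fourth Annual Workshop on Computational Learning Theory*, pages 317–325, 1991.

[6] S. Jukna, A. Razborov, P. Savický, and I. Wegener. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity*, 8(4):357–370, 1999.

[7] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

[8] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

[9] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[10] B.-H. Park and H. Kargupta. Constructing simpler decision trees from the Fourier spectrum of ensemble models: Theoretical issues and application in mining data streams. University of Maryland Baltimore County.

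## Appendix: Binary Encodings for Other Cardinalities

Theorem 1 does not use this appendix. Its purpose is to show what becomes of Lemma 2 when some cardinality is not a power of two, so that no bijective binary code for that feature exists.

Choose surjections $\beta_m:\{0,1\}^{q_m}\to\{0,\dots,\lambda_m-1\}$, and let $Q=\sum_m q_m$. Let $\beta:\{0,1\}^Q\to\Lambda$ apply them block by block, and put $F=f\circ\beta$. With probabilities taken over uniform bits, define

$$\rho_m(a)=\lambda_m\Pr[\beta_m=a],\qquad\rho(\mathbf x)=\prod_m\rho_m(x_m),\qquad\delta=\min_{\mathbf x}\rho(\mathbf x)>0 .$$

**Lemma 3** *For every $f:\Lambda\to\mathbb R$ and every $k\ge0$, we have $W_k(f)\le W_k(F)/\delta$.*

**Proof:** Let $h=\sum_{o(\mathbf j)\ge k}\overline{\eta_{\mathbf j}}\,\psi_{\mathbf j}$ and $G=(h/\rho)\circ\beta$. Every function $g$ on $\Lambda$ satisfies $\mathbb E[g\circ\beta]=\mathbb E[\rho g]$. Therefore

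$$\mathbb E[FG]=\mathbb E[fh]=W_k(f),\qquad\mathbb E|G|^2=\mathbb E\big[|h|^2/\rho\big]\le W_k(f)/\delta .$$

If $j_m\ne0$, then $(\psi_{\mathbf j}/\rho)\circ\beta$ averages to zero over block $m$, because division by $\rho_m$ restores the uniform average over $x_m$. When $o(\mathbf j)\ge k$, every Boolean basis function of order below $k$ misses one of these blocks. Hence $G$ is orthogonal to all such functions, and only the part of $F$ of order at least $k$ contributes to $\mathbb E[FG]$. The Cauchy–Schwarz inequality now gives $W_k(f)^2\le W_k(F)\,W_k(f)/\delta$, which proves the claim. ■

Bijective codes have $\delta=1$. In general, take $2^{q_m}\ge\lambda_m$ and let $\beta_m$ reduce a $q_m$-bit integer modulo $\lambda_m$. Then $\rho_m\ge1-\lambda_m2^{-q_m}$, so $\delta\ge1-\sum_m\lambda_m2^{-q_m}$, which tends to one as all the codes grow.

For a fixed code, some loss can be unavoidable. Encode one ternary feature by two bits, and let $f$ be the indicator of a value that has a single codeword. Then $W_1(f)=2/9$, which exceeds $W_1(F)=3/16$.
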